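# The Price of Beating Factor 3 in Fair $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair summary of a data set consists of $k$ prototypes, a prescribed number of them from each demographic group. For the $k$-center objective, the best polynomial-time approximation factor is 3 with these quotas and 2 without them. We determine how far the quotas must be relaxed before factor 3 can be beaten. If the summary has to keep size $k$, they must essentially be abandoned: unless NP ⊆ BPP, any algorithm with a factor below 3 sometimes takes almost all of its centers from one group, whatever proportions were requested. A fair summary with $k/e$ additional points achieves factor 2, and no constant smaller than $1/e$ allows a factor below 3. We also find the exact share that one group must be permitted in a summary of size $O(k)$. Finally, we answer a question of Kleindessner, Awasthi and Morgenstern by showing that their algorithm for $m$ groups has approximation factor exactly $\lfloor 2^{m+2}/3\rfloor$.

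## 1 Introduction

People often see a large data set only through a few examples chosen by an algorithm, and these examples can misrepresent whole groups. Image search for occupations is a well-documented case (Kay et al., 2015). Kleindessner et al. (2019) therefore proposed to choose the examples by $k$-center clustering, with a quota for every group. They gave a linear-time algorithm with approximation factor at most $3\cdot2^{m-1}-1$ for $m$ groups. Jones et al. (2020) lowered the factor to 3, which is optimal for exact quotas unless P = NP (Chuzhoy et al., 2005; Thejaswi, 2026). The greedy strategy of Gonzalez (1985), which ignores the groups, has factor 2.

Applications rarely need exact quotas. A user who asks for equally many images of women and men might accept a 45:55 split, or a slightly longer list, in return for the guarantee of the greedy strategy. We show that no such compromise is available, and we locate the point at which factor 2 becomes possible. Under standard complexity assumptions:

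- **Size $k$.** No algorithm with a factor below 3 can promise that even 1% of its centers lie outside a given group, whatever share that group was assigned.
- **Larger size.** Giving every group a fraction $t$ of its quota is possible with factor 2 and about $(t+e^{-t})k$ centers. With any smaller coefficient, factor 3 cannot be beaten.
- **Size $O(k)$.** We determine, for all proportions, the share that one group must be permitted. For two groups with equal quotas it is $\frac12+\frac1{2e}\approx68\%$.

We also settle the question left open by Kleindessner et al., who knew no instance on which their algorithm loses more than a factor of 8. Its exact factors for $m=1,2,3,\dots$ are $2,5,10,21,42,\dots$. So the exponential growth is real, although their bound is not tight for any $m\ge3$.

**Outline of the paper** Section 2 defines the problem. Section 3 states the thresholds and sketches their proofs, and Section 4 treats the algorithm of Kleindessner et al. Sections 5 and 6 cover related work and open questions. Appendix A completes the proofs.

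**Notation** We write $[l]=\{1,\dots,l\}$, $z_+=\max\{z,0\}$ and $x(A)=\sum_{v\in A}x_v$. Uniform averages are denoted by $\operatorname{avg}$.

## 2 Definition of Fair $k$-Center and Its Relaxation

An instance consists of a finite metric space $(S,d)$, a partition into groups $S_1,\dots,S_m$, quotas $k_i\le|S_i|$ with sum $k$, and given centers $C_0\subseteq S$. For $C\subseteq S$ let
$$\operatorname{cost}(C)=\max_{s\in S}d(s,C\cup C_0).$$
The set $C$ is *fair* if $|C\cap S_i|=k_i$ for all $i$, and $r^*$ is the least cost of a fair set. The *greedy strategy* repeatedly adds a point farthest from the current centers. After $k$ steps its cost is at most $2r^*$ (Kleindessner et al., Lemma 1).

An algorithm *beats 3* if it runs in polynomial time and returns a set of cost less than $3r^*$ whenever $r^*>0$. Its output may be unfair, but the benchmark remains the exactly fair optimum.

In Section 3 we fix $m\ge2$ and positive rational *proportions* $\alpha_1,\dots,\alpha_m$ with sum 1, and consider instances with $k_i=\alpha_ik$. Any group may play the role of $S_1$. The hard instances in that section have $C_0=\emptyset$ and distances in $\{1,2,3\}$.

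## 3 Thresholds for Beating Factor 3

We begin with the algorithm that our lower bounds will match. For a radius $r$, let $B(v)=\{u:d(u,v)\le r\}$ and $D=\{v:d(v,C_0)>r\}$. Consider the linear system
$$x\ge0,\qquad x(S_i)=k_i\ \ (i\in[m]),\qquad x(B(v))\ge1\ \ (v\in D).\tag{1}$$
It is feasible for $r=r^*$.

> **Algorithm 1**
> 1. Find the smallest distance $r$ for which (1) has a solution $x$.
> 2. Choose disjoint sets $P_1,\dots,P_l\subseteq S$ and rates $t_1,\dots,t_l\ge0$.
> 3. For each $j$, draw $\lceil t_jx(P_j)\rceil$ independent points from $P_j$ with probabilities proportional to $x$. Let $X$ be the set of points drawn.
> 4. Starting from $C_0\cup X$, add points greedily until the cost is at most $2r$. Call them $Y$, and return $X\cup Y$.

**Lemma 1.** *For bounded rates, the draws can be fixed deterministically in polynomial time so that*
$$|Y|\le\sum_{v\in D}x_v\exp\Big(-\sum_jt_j\,x(B(v)\cap P_j)\Big).\tag{2}$$

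*Proof.* Let $W=\{v\in D:B(v)\cap X=\emptyset\}$. The balls $B(p)$, $p\in Y$, are disjoint, lie in $W$, and have $x$-mass at least 1. Hence $|Y|\le x(W)$. By $1-z\le e^{-z}$, the expectation of $x(W)$ is at most the right side of (2). Its conditional expectations are explicit sums of products, so we can fix the draws one at a time without increasing it. ∎

### 3.1 Limiting the Share of a Group

Suppose that a longer summary is acceptable, provided that $S_1$ does not receive too many centers. Define
$$f(\alpha)=\alpha+\max_{0<h\le\alpha}h\ln\frac{1-\alpha}{h}=\begin{cases}\alpha\big(1+\ln\frac{1-\alpha}{\alpha}\big)&\text{if }\alpha\le\frac1{1+e},\\[2pt]\alpha+\frac{1-\alpha}{e}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(a) In polynomial time one can find $C$ with cost at most $2r^*$, $|C\cap S_1|\le(f(\alpha_1)+\varepsilon)k+1$ and $|C|=O(k/\varepsilon^3)$.*

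*(b) Let $\Lambda$ be any constant. Unless P = NP, no algorithm beats 3 while guaranteeing $|C\cap S_1|\le(f(\alpha_1)-\varepsilon)k$ and $|C|\le\Lambda k$.*

*Proof sketch.* In the hard instances, the optimum spends $hk$ centers of $S_1$ on covering the other groups and $(\alpha_1-h)k$ on isolated points. An algorithm that spends $yhk$ centers on the first task misses an $e^{-y}$ fraction of it. A hypergraph on the missed points then forces about $(1-\alpha_1)e^{-y}k$ further centers from $S_1$. Minimizing over $y$ and maximizing over $h$ gives $f$. For (a), we extract the same split of $S_1$ from the solution of (1). ∎

Consider $m\ge4$ groups with equal quotas. By (b), an algorithm that beats 3 cannot keep every group within a factor $1+\ln(m-1)-\varepsilon$ of its quota. Conversely, Lemma 1 with $P_i=S_i$ and $t_i=\ln m$ gives factor 2 with at most $(1+\ln m)k_i+1$ centers in every group.

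### 3.2 Limiting the Size of the Summary

Our main result concerns the number of centers needed when the groups must be represented.

**Theorem 2.** *Let $0<t\le1$ and $\varepsilon>0$.*

*(a) In polynomial time one can find a set of cost at most $2r^*$ that consists of $\lceil tk_i\rceil$ points from each group $S_i$ and at most $e^{-t}k$ further points.*

*(b) Unless NP ⊆ BPP, no algorithm, even a randomized one, beats 3 while guaranteeing*
$$|C\setminus S_1|\ge t(k-k_1)\qquad\text{and}\qquad|C|\le k_1+(t+e^{-t}-\varepsilon)(k-k_1).$$

Letting $\alpha_1\to0$ shows that the coefficient $t+e^{-t}$ is optimal. This holds both for two groups and for equal quotas with many groups. Since $t+e^{-t}>1$ for all $t>0$, we also obtain the following statement for *all* proportions.

**Corollary 1.** *Let $\gamma>0$. Unless NP ⊆ BPP, no algorithm beats 3 while returning at most $k$ centers, at least $\gamma k$ of them outside $S_1$.*

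*Proof of Theorem 2(a) and sketch of (b).* For (a), apply Lemma 1 with $P_i=S_i$ and $t_i=t$, and pad $X$ if points were drawn repeatedly.

The instances of Theorem 1 do not suffice for (b). They reserve part of the optimum for covering the candidates for the other part, and an algorithm can save the reserved centers. We need instances in which the *same* hidden centers cover both $S_1$ and all the candidates, with almost no overlap.

To this end, every candidate plays two roles in a coverage problem, one as a set and one as an element. Distance is symmetric, so the two roles must use the same edges, which we arrange through random matchings. The elements are long tuples with independent coordinates. This forces any small set of centers to spread its coverage evenly, and evenness turns an uncovered fraction of $e^{-t}$ into $e^{-t}(k-k_1)$ additional centers from $S_1$. ∎

## 4 The Exact Factor of the Linear-time Algorithm

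Algorithm 4 of Kleindessner et al. proceeds in rounds. Round $j$ has active points $A_j$, active groups $\mathcal G_j$ with total quota $K_j$, and fixed centers $C_{j-1}$. Initially all points and groups are active. We assume $|S\setminus C_0|\ge k$, so that no center is picked twice.

> **Algorithm 2** (Kleindessner et al.), round $j$
> 1. Starting from $C_{j-1}$, pick $K_j$ points of $A_j$ greedily. If only one group is active, fix them and stop.
> 2. Assign each active point to a closest picked or fixed center. Draw an arc $S_a\to S_b$ if the cluster of a picked center has its current center in $S_a$ and contains a point of $S_b$.
> 3. While a group above its quota can reach a group below its quota, take a shortest path between them. For each of its arcs, swap a center for a point of its cluster accordingly. Update the arcs.
> 4. Let $\mathcal G_{j+1}$ consist of the groups above quota and those reachable from them. The clusters of picked centers now in these groups form $A_{j+1}$. Add the other centers to $C_{j-1}$ to obtain $C_j$. Stop if $\mathcal G_{j+1}=\emptyset$.
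>
> The output consists of the centers fixed in all rounds, padded arbitrarily to meet the quotas.

By their Lemma 2, $\mathcal G_{j+1}\subsetneq\mathcal G_j$, and $A_{j+1}$ contains only points of groups in $\mathcal G_{j+1}$.

**Theorem 3.** *Over all instances with $m$ groups and all choices that Algorithm 2 leaves open, its worst-case approximation factor is exactly $\lfloor2^{m+2}/3\rfloor$.*

*Proof sketch.* The original analysis bounds the greedy radius in round $j$ by $a_jr^*$, where $a_{j+1}=2a_j+1$. But a point stays active only if a center of the previous round is near it. That center either accounts for an optimal center of an active group, or is close to a point retired one round earlier still. This gives $a_{j+1}=a_j+2a_{j-1}+1$, and a family of examples attains this bound. ∎

## 5 Related Work

**Fair summarization** Factor 3 was first obtained, for general matroid constraints, by Chen et al. (2016). Jones et al. (2020) achieved it in time $O(k|S|)$. Nguyen et al. (2022) replace quotas by ranges in order to improve the summary. By Corollary 1, even very wide ranges do not permit a worst-case guarantee below $3r^*$.

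**Hardness** The closest earlier result is Theorem 4.1 of Chuzhoy et al. (2005), which shows that $k$-center with costs is hard to approximate below 3. Angelidakis et al. (2022) noted the consequence for matroid center. Thejaswi (2026) transferred it to positive quotas by adding isolated points, a device that we reuse. These results are stated for exact budgets and do not determine how much slack is needed.

Stacking covering problems in layers, as we do for Theorem 1(b), is the approach of Chuzhoy et al. Our reductions start from theorems of Feige (1998) and Dinur et al. (2005). Independent rounding with a fallback for missed points, as in Algorithm 1, is familiar from facility location (Chudak and Shmoys, 2003).

## 6 Discussion

The gap between factors 2 and 3 is not an artifact of exact quotas. It persists until a constant fraction of additional centers is allowed, and then it closes at once.

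Several questions remain. Theorem 2 is sharp in the worst case over the proportions, but not for each choice of them. For two equal groups and $t=1$, it places the required size between $(1+\frac1{2e})k$ and $(1+\frac1e)k$. We do not know whether its reduction can be derandomized, or whether the guarantees of Algorithm 1 are attainable in linear time. The examples for Theorem 3 use given centers and unfavorable tie-breaking, so particular implementations may do better.

## Appendix A: Proofs

### Proof of Theorem 1(a)

Write $\alpha=\alpha_1$, $\delta=\varepsilon/3$ and $R=S\setminus S_1$. Let
$$S_1^+=\{v\in S_1:x(B(v)\cap R)\ge\delta^2\},\qquad S_1^-=S_1\setminus S_1^+,\qquad h=x(S_1^+)/k.$$
By symmetry of $d$,
$$\sum_{u\in R}x_u\,x(B(u)\cap S_1^-)=\sum_{v\in S_1^-}x_v\,x(B(v)\cap R)\le\delta^2k.$$
So $R_0=\{u\in R:x(B(u)\cap S_1^-)>\delta\}$ has mass at most $\delta k$.

Apply Lemma 1 with rate $T=\delta^{-3}$ on $R$ and a rate $s\in[0,T]$ on $S_1^+$. For $v\in S_1^+$, the exponential in (2) is at most $e^{-1/\delta}\le\delta$. For $v\in D\cap(R\setminus R_0)$ it is at most $e^{-s(1-\delta)}\le e^{-s}+\delta$, by convexity. Therefore
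$$|C\cap S_1|\le\big(sh+(\alpha-h)+(1-\alpha)e^{-s}+2\delta\big)k+1.$$
If $h\ge1-\alpha$, take $s=0$, and the bracket is at most $\alpha+2\delta$. Otherwise take $s=\min\{T,\ln\frac{1-\alpha}h\}$, with $s=T$ if $h=0$, and the bracket is at most $f(\alpha)+3\delta$. In both cases $|C|\le(T+1)k+2$. ∎

### Tools for the lower bounds

**Lemma 2** (after Dinur et al.). *For every $\eta>0$ and all sufficiently large $q$, the following is NP-hard. Given a $q$-uniform hypergraph on a set $V$, with a perfect matching $\mathcal M$ of $\nu$ hyperedges, distinguish between:*

- *Yes: some vertex cover has size at most $(1+\eta)\nu$.*
- *No: every set of more than $\eta|V|$ vertices contains a hyperedge.*

*Proof.* Dinur et al. prove the following for all $q\ge3$ and $\eta'>0$. It is NP-hard to distinguish $q$-uniform hypergraphs on $n$ vertices whose minimum vertex cover has size at most $(\frac1{q-1}+\eta')n$ from those where it has size at least $(1-\eta')n$.

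Take $\eta'=q^{-2}$ and compute a maximal matching, of size $\nu$. Its vertices form a cover. If $q\nu<(1-\eta')n$, the input is a Yes instance and we output a single hyperedge. Otherwise we output the hypergraph induced on the matched vertices. The two properties then hold with $\eta=O(1/q)$. ∎

**Lemma 3** (after Feige). *For every $\eta>0$ there are constants $b,g,\varphi$ such that the following is NP-hard. The input is a family $\mathcal F$ of subsets of a set $U$, partitioned into $\kappa$ classes of $g$ sets each. Every set has size $b=|U|/\kappa$, and every element lies in at most $\varphi$ sets. Distinguish between:*

- *Yes: $U$ can be covered by one set from each class.*
- *No: for all $y\ge0$, any $y\kappa$ sets miss at least $(e^{-y}-\eta)|U|$ elements.*

*Proof.* We recall the reduction, in a form close to that of Cohen-Addad et al. (2019), to verify its regularity.

The PCP theorem and parallel repetition (Raz, 1998; Feige, 1998) give the following for every $\delta>0$. Consider biregular bipartite graphs with constant degrees, the right degree being at least $1/\delta$. Each edge $uw$ carries a map $\pi_{uw}:[g]\to[g']$, where $g,g'$ are constants. A labeling satisfies $uw$ if $\pi_{uw}$ maps the label of $u$ to that of $w$. It is NP-hard to distinguish whether all edges or at most a $\delta$ fraction can be satisfied.

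Fix $l\ge2$. The elements are the tuples $(w,u_1,\dots,u_l,\omega)$, where $u_1,\dots,u_l$ are distinct neighbors of a right vertex $w$ and $\omega:[g']\to[l]$. Each left vertex $u$ has a class of sets $(u,a)$, $a\in[g]$. The set $(u,a)$ contains the elements with $u_{\omega(\pi_{uw}(a))}=u$. By biregularity this is a $1/\kappa$ fraction of all elements. We may take $\varphi=lg$, and a satisfying labeling gives a cover.

In the No case we may assume $y\le y_0=\ln(1/\eta)$. The chosen sets define label lists $L_u$ of average size $y$. Call $(w,u_1,\dots,u_l)$ *bad* if two of the sets $\pi_{u_iw}(L_{u_i})$ intersect.

For any $J$, one of the $l$ lists of a random tuple is longer than $J$ with probability at most $ly_0/J$. Let $p$ be the probability that the first two lists have length at most $J$ and intersecting projections. Label each $u$ randomly from its list, and let each $w$ copy the projected label of a random neighbor. This satisfies at least a $p/(2J^2)$ fraction of the edges in expectation, so $p\le2J^2\delta$. Thus a tuple is bad with probability at most $ly_0/J+l^2J^2\delta$.

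For any other tuple, a random $\omega$ gives a missed element with probability at least $(1-1/l)^{\sum_i|L_{u_i}|}$. By Jensen's inequality, the missed fraction is at least
$$(1-1/l)^{ly}-ly_0/J-l^2J^2\delta.$$
Choose $l$, then $J$, then $1/\delta$ large enough. ∎

We always apply Lemmas 2 and 3 to the same SAT formula, so both outputs are Yes instances or both are No instances.

**From graphs to instances.** Let $G$ be a graph with red and blue vertices. Replace each blue vertex by $k$ points of $S_1$, and each red vertex by $k$ points of each other group. Distinct points get distance $\min\{3,\max\{1,d_G\}\}$, where $d_G$ is the distance between their vertices. This is a metric.

If $G$ has a dominating set with at most $k_1$ blue and $k-k_1$ red vertices, then $r^*=1$. Conversely, a set of cost less than 3 projects to a *2-dominating set*, that is, a set within distance 2 of every vertex. The cost and composition of an output can be checked. So it suffices to construct graphs that have such a dominating set in the Yes case, and no 2-dominating set of the promised composition in the No case.

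### Proof of Theorem 1(b)

Write $\alpha=\alpha_1$. Fix a rational $h\in(0,\alpha]$ with $\alpha+h\ln\frac{1-\alpha}h\ge f(\alpha)-\varepsilon/2$, and a rational $0<\eta<\varepsilon/10$. Apply Lemma 3. Then apply Lemma 2 with a large $q\ge2\Lambda/\eta$ for which $\lambda=q(1-\alpha)/(bh)$ is an integer. Choose a polynomially bounded $K\ge1/(\eta(1-\alpha))$ that makes all counts below integral, and put $k=(1+2\eta)K$.

Take $(1-\alpha)K/\nu$ disjoint copies of the hypergraph, with $N=q(1-\alpha)K$ vertices in total. Take $hK/\kappa$ disjoint copies of the set system, and replace each element by $\lambda$ clones. This gives $N$ elements, which we identify with the $N$ vertices and color red. Add:

- a red root;
- for each set, a blue vertex adjacent to its elements and to the root;
- for each hyperedge, a blue vertex adjacent to its vertices;
- $(\alpha-h)K$ isolated blue vertices.

**Yes case.** The set covers, the vertex covers, the root and the isolated vertices form a dominating set. It has $\alpha K\le k_1$ blue vertices and at most $(1+\eta)(1-\alpha)K+1\le k-k_1$ red ones.

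**No case.** Consider a 2-dominating set of size at most $\Lambda k$ that contains $yhK$ sets and $j$ hyperedges. Every hyperedge must meet a chosen red vertex, set or hyperedge, so their union is a vertex cover. By convexity of $e^{-y}$ across the copies,
$$(1-\eta)N\le\Lambda k+(1-e^{-y}+\eta)N+jq.$$
Hence $j\ge((1-\alpha)e^{-y}-3\eta)K$. Including the isolated vertices, the number of chosen blue vertices is at least
$$\big(\alpha-h+yh+(1-\alpha)e^{-y}-3\eta\big)K\ \ge\ \Big(\alpha+h\ln\frac{1-\alpha}h-3\eta\Big)K\ >\ (f(\alpha)-\varepsilon)k,$$
where we minimized over $y\in\mathbb R$. ∎

### Proof of Theorem 2(b)

We first prove the following gap statement.

**Lemma 4.** *For every $0<\delta<1$, a randomized polynomial-time reduction maps a SAT formula to a red–blue graph and a number $K$ such that:*

- *Yes: some dominating set consists of at most $(1+\delta)K$ red vertices.*
- *No: with probability at least $2/3$, for all $\tau\ge0$, every 2-dominating set with $\tau K$ red vertices has at least $(e^{-\tau}-\delta)K$ blue vertices.*

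*The number $K$ can be made larger than any given constant.*

*Proof.* Only $\tau\le\tau_0=\ln(1/\delta)$ matters. Put $\eta=\delta/(3\tau_0+5)$. Apply Lemma 3 with error $\eta^2$. Then apply Lemma 2 with error $\eta$ and a constant $q$ that is sufficiently large in terms of $\delta$, $g$ and $\varphi$.

**Construction.** The set of *types* is $\Theta=V\times\mathcal F$. A *request* $z$ consists of a hyperedge $H\in\mathcal M$ and an element $u_v\in U$ for each $v\in H$. It *asks for* the types
$$\Theta(z)=\{(v,F):v\in H,\ u_v\in F\}.$$
There are $n=\nu|U|^q\ge2^q$ requests, and each asks for at most $q\varphi$ types. Each type is asked for by exactly $n'=n/(\nu\kappa)$ requests.

The red vertices are all pairs $(\theta,z)$ of a type and a request. Put $K=\nu\kappa n$, so that there are $N=n|\Theta|=qgK$ red vertices. The sets
$$P_{\theta\theta'}=\{(\theta,z):\theta'\in\Theta(z)\}$$
all have size $n'$. For each unordered pair of distinct types, independently, join $P_{\theta\theta'}$ to $P_{\theta'\theta}$ by a uniformly random perfect matching.

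For $v\in V$ and a class $c$, a *$(v,c)$-bundle* consists of one red vertex of type $(v,F)$ for each $F\in c$. For every hyperedge $H$, not only those in $\mathcal M$, and every choice of a class $c_v$ and a $(v,c_v)$-bundle for each $v\in H$, add a blue vertex adjacent to these $qg$ red vertices. The graph has polynomial size.

**Yes case.** Let $V^*$ be the vertex cover and $\mathcal F^*$ the set cover. Take all red vertices with type in $V^*\times\mathcal F^*$. There are at most $(1+\eta)K$ of them. Every request asks for such a type, so every red vertex is chosen or has a chosen neighbor. Every blue vertex is adjacent to a bundle over some $v\in V^*$, and this bundle contains a chosen vertex.

**No case.** Let $X$ be a set of $\tau K$ red vertices, with $\tau\le\tau_0$. Define the loads
$$\ell(\theta)=\frac{|\{(\theta',z)\in X:\theta\in\Theta(z)\}|}{n},\qquad\bar\ell(v)=\frac{|\{(\theta',z)\in X:v\text{ is in the hyperedge of }z\}|}{\kappa n}.$$
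Then $\operatorname{avg}_v\bar\ell(v)=\tau$. Among the vertices of type $\theta$, let $w_0(\theta)$ be the fraction with no neighbor in $X$. Let $w(\theta)$ be the fraction that in addition are not in $X$. The function $\psi(y)=e^{-y}-\eta y$ is convex, decreasing and 2-Lipschitz for $y\ge0$.

*Step 1: the load is spread evenly.* Let $\Psi=\{(v,F):\ell(v,F)>\bar\ell(v)\}$. For a request $z=(H,(u_v))$ put
$$\Delta(z)=\sum_{v\in H}\ \sum_{F:(v,F)\in\Psi}\big(\mathbb 1[u_v\in F]-1/\kappa\big).$$
By the definition of the loads,
$$n\sum_{(v,F)\in\Psi}\big(\ell(v,F)-\bar\ell(v)\big)=\sum_{(\theta',z)\in X}\Delta(z).$$
For fixed $H$ and uniform $(u_v)$, $\Delta(z)$ is a sum of $q$ independent terms of mean zero, each ranging in an interval of length $\varphi$. By Hoeffding's inequality, at most $Ne^{-2\eta^2q/\varphi^2}$ red vertices have $\Delta(z)>\eta q$. Also, $\Delta(z)\le q\varphi$ always. Dividing by $N$ gives, for large $q$,
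$$\operatorname{avg}_{(v,F)}\big(\ell(v,F)-\bar\ell(v)\big)_+\le\frac{\eta\tau}g+q\varphi e^{-2\eta^2q/\varphi^2}\le\frac{\eta(\tau+1)}g.\tag{3}$$

*Step 2: expected coverage.* Fix $X$ and $\theta$, and let $\xi(\theta')=|X\cap P_{\theta'\theta}|/n'$. The red neighbors of $(\theta,z)$ come from different matchings. Hence none of them is in $X$ with probability at least $\prod_{\theta'\in\Theta(z)}(1-\xi(\theta'))$. Averaging over $z$ gives
$$\mathbb E\,w_0(\theta)\ge\operatorname{avg}_{H\in\mathcal M}\prod_{v\in H}\mu_v,\qquad\text{where }\mu_v=\operatorname{avg}_{u\in U}\prod_{F\ni u}(1-\xi(v,F)).$$
Here $\mu_v$ is the expected fraction of $U$ that is missed when each set $F$ is chosen independently with probability $\xi(v,F)$.

Put $y_v=\sum_F\xi(v,F)/\kappa$. Lemma 3 and Jensen's inequality give $\mu_v\ge e^{-y_v}-\eta^2$. The union bound gives $\mu_v\ge1-y_v\ge e^{-y_v}-y_v^2$. Together these imply $\mu_v\ge e^{-y_v}-\eta y_v$.

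Since $\mu_v$ and $e^{-y_v}$ lie in $[0,1]$, the errors at most add up in a product. Thus $\prod_{v\in H}\mu_v\ge\psi(\sum_{v\in H}y_v)$. Finally, $\operatorname{avg}_H\sum_{v\in H}y_v=\sum_{\theta'}\xi(\theta')/(\nu\kappa)=\ell(\theta)$. By convexity,
$$\mathbb E\,w_0(\theta)\ge\psi(\ell(\theta)).\tag{4}$$

*Step 3: all sets $X$ at once.* Fix $X$ and any $\Psi\subseteq\Theta$. Reveal the matching partners of the vertices of $X$ one at a time. This takes at most $q\varphi|X|\le\varphi\tau_0N$ steps and determines the count $n\sum_{\theta\in\Psi}w_0(\theta)$.

Switching two edges of a matching changes the count by at most 4, so the associated martingale has differences at most 4. By Azuma's inequality, the count falls more than $\eta N/g$ below its mean with probability at most $e^{-\beta N}$, where $\beta=\eta^2/(32g^2\varphi\tau_0)$ does not depend on $q$.

We have $|X|\le\tau_0N/q$ and $|\Theta|\le N/2^q$. For large $q$ there are therefore at most $e^{\beta N/2}$ pairs $(X,\Psi)$, and with probability at least $2/3$ no such deviation occurs. Assume this from now on. Taking $\Psi=\{\theta:w_0(\theta)<\mathbb E\,w_0(\theta)\}$ and using (4), we obtain for every $X$
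$$\operatorname{avg}_\theta\big(\psi(\ell(\theta))-w_0(\theta)\big)_+\le\eta/g.\tag{5}$$
Moreover, $\operatorname{avg}_\theta(w_0(\theta)-w(\theta))\le|X|/N\le\eta/g$. Combining this with (3) and (5) gives
$$\operatorname{avg}_{(v,F)}\big(\psi(\bar\ell(v))-w(v,F)\big)_+\le\eta(2\tau+4)/g.$$
Each class has $g$ sets, and $\psi$ is convex. Therefore
$$\operatorname{avg}_{v,c}\ \min_{F\in c}w(v,F)\ge\psi(\tau)-\eta(2\tau+4).\tag{6}$$

*Step 4: counting blue centers.* Let $X\cup Y$ be 2-dominating, with $Y$ blue. Call a red vertex *untouched* if it is neither in nor adjacent to $X\cup Y$. No blue vertex has only untouched neighbors. So the vertices $v\in V$ that have a completely untouched bundle span no hyperedge, and there are at most $\eta|V|$ of them.

Take any other $v$ and any class $c$. For some $F\in c$, no vertex of type $(v,F)$ is untouched. Hence $nw(v,F)$ or more of these vertices are adjacent to $Y$. A bundle contains at most one of them, so at least $n\min_{F\in c}w(v,F)$ members of $Y$ use a $(v,c)$-bundle.

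Each member of $Y$ uses $q$ bundles, and there are $q\nu\kappa$ pairs $(v,c)$. With (6),
$$|Y|/K\ \ge\ \operatorname{avg}_{v,c}\min_{F\in c}w(v,F)-\eta\ \ge\ e^{-\tau}-\eta(3\tau+5)\ \ge\ e^{-\tau}-\delta.\qquad∎$$

To deduce Theorem 2(b), apply Lemma 4 with $\delta<\varepsilon/5$. Since $K$ is large, we can choose $k$ such that all $\alpha_ik$ are integers and $k'=k-k_1$ lies between $(1+\delta)K$ and $(1+2\delta)K$. Add $k_1$ isolated blue vertices.

In the Yes case $r^*=1$. In the No case, with probability at least $2/3$, every set $C$ of cost less than 3 with $|C\setminus S_1|=\tau k'$ satisfies
$$|C|\ge\tau k'+k_1+\big(e^{-(1+2\delta)\tau}-\delta\big)K\ge k_1+(\tau+e^{-\tau}-5\delta)k'.$$
The function $\tau+e^{-\tau}$ is increasing. So no such set meets both guarantees of the theorem, and an algorithm with these guarantees would place SAT in BPP. ∎

### Proof of Theorem 3

Let $a_j=\lfloor2^{j+2}/3\rfloor$, so that $a_0=1$ and $a_1=2$. Then $a_{j+1}=2a_j$ for even $j$ and $a_{j+1}=2a_j+1$ for odd $j$. Consequently $a_{j+1}=a_j+2a_{j-1}+1$ for $j\ge1$.

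**1. The factor is at most $a_m$.**

If $r^*=0$, the first round returns the optimum $S\setminus C_0$. Otherwise scale so that $r^*=1$, and let $C^*$ be optimal. Let $\rho_j$ be the largest distance from an active point to its closest center after Step 1 of round $j$. By the triangle inequality, the points that become inactive in round $j$ are within $2\rho_j$ of $C_j$.

We claim that $\rho_j\le a_j$. For $j=1$ this is the greedy guarantee. Suppose that it holds up to $j$, but $\rho_{j+1}>a_{j+1}$. The picks of round $j+1$ and a farthest remaining point form a set $Z\subseteq A_{j+1}$ of $K_{j+1}+1$ points. These are more than $a_{j+1}$ away from each other and from $C_j$. We construct an injection $o:Z\to C^*\cap A_{j+1}$, contradicting $|C^*\cap A_{j+1}|\le K_{j+1}$.

- Suppose $\rho_j\le2$. All points outside $A_{j+1}$ are within $\max\{4,2a_{j-1}\}\le a_{j+1}-1$ of $C_j$. Let $o(p)\in C^*\cup C_0$ be within distance 1 of $p$. Then $o(p)\in C^*\cap A_{j+1}$, and $o$ is injective.

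- Suppose $\rho_j>2$. Let $z(p)$ be the center of the cluster of $p$ in round $j$, before any swap. These centers are distinct because $2a_j\le a_{j+1}$. Each is more than 2 away from all other centers of that round, including the fixed ones. Let $o(p)\in C^*\cup C_0$ be within distance 1 of $z(p)$. Then $o$ is injective and $o(p)\in C^*$. If $o(p)\notin A_j$, then $d(p,C_j)\le a_j+1+2a_{j-1}=a_{j+1}$, which is false. So $o(p)\in A_j$. Its unique closest center is $z(p)$, so it shares a cluster with $p$ and belongs to $A_{j+1}$.

This proves the claim. Step 4 is reached only in rounds $j\le m-1$, so the final cost is at most $\max\{2a_{m-1},a_m\}=a_m$.

**2. The factor $a_m$ is attained.**

*The instance.* We use weighted graphs whose vertices have *ranks*. A vertex of rank $i$ carries one point from each of $S_i,\dots,S_m$. Points on the same vertex are at distance 1. Other distances are shortest-path distances, with one very large common value between different components. Some vertices are *anchors*, and $k_i$ is the number of anchors of rank $i$.

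For even $j\ge0$ and $a=a_j$, define two gadgets.

- $Q_{j+1}$ has anchors $c,y,x_1,x_2$ of rank $j$, an anchor $z$ of rank $j+1$, and non-anchors $p_1,p_2$ of rank $j+1$. The edges $cy,cx_1,cx_2,zp_1,zp_2$ have length $a$. The edges $x_1p_1,x_2p_2$ have length 1, and $yz$ has length $a+1$.

- $Q_{j+2}$ extends $Q_{j+1}$ by anchors $z',c',y',x'$ of rank $j+1$ and a non-anchor $p'$. Both $p_1$ and $p'$ now have rank $j+2$. The edges $c'y',c'x',p_1p'$ have length $2a$. The edges $x'p',z'p_2,yz',yy'$ have lengths $1$, $a$, $a+1$, $4a+1$, respectively.

For $j=0$, omit $c,x_1,x_2$, and let $y$ be a single point of $S_1$ that belongs to $C_0$.

Take $n_l$ copies of $Q_l$ for $l\in[m]$, where $n_m=1$, $n_{m+1}=0$, and for $l<m$
$$n_l=2n_{l+1}\quad(l\text{ odd}),\qquad n_l=3(n_{l+1}+n_{l+2})\quad(l\text{ even}).$$
For each even $l<m$, make one copy of $Q_l$ *special* by raising the ranks of $p_1$ and $p'$ to $l+1$. Choosing from every anchor the point whose group matches its rank gives a fair set of cost 1.

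*The greedy picks.* We describe an execution in which the active groups in round $i$ are $S_i,\dots,S_m$. The greedy strategy always picks the $S_m$-point of a vertex. For $j\ge2$, a *site* is an anchor together with its neighbor at distance 1, if there is one.

In the table, an arrow shows the vertex whose $S_i$-point becomes the fixed center of the cluster. The *surplus* is the number of picks minus the number of anchors of rank at least $i$. The first two rows are void for $j=0$.

| Round $i$ | Gadget | Picks | Clusters | Surplus |
|---|---|---|---|---|
| $<j$ | both | one per site | the sites | $0$ |
| $j$ | both | $c$, then one per site with an anchor of rank $j+1$ | $\{c,y,x_1,x_2\}\to y$; $\{z,p_1,p_2\}$; the other sites | $-3$ |
| $j+1$ | $Q_{j+1}$ | $p_1,p_2$ | $\{p_1\}\to p_1$; $\{p_2,z\}\to z$ | $+1$ |
| $j+1$ | $Q_{j+2}$ | $c',p_1,p_2$ | $\{c',x',y'\}\to y'$; $\{p_2,z,z'\}\to z'$; $\{p_1,p'\}$ | $-2$ |
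| $j+2$ | $Q_{j+2}$ | $p'$ | $\{p_1,p'\}\to p'$ (no swap if special) | $+1$ |

In round $j+3$, a special copy receives no pick, and its remaining points join clusters of fixed centers.

We check that the picks are greedy within each gadget, are made at distance at least $a_i$, and leave all active points within $a_i$ of a center.

- *Row 1.* Sites have diameter at most 1 and are at least $a>a_i$ apart.
- *Row 2.* The gadget has no center yet, so $c$ may be picked first. Then $y,x_1,x_2,p_1,p_2$ are within $a+1$ of $c$. The remaining sites are at least $2a$ from $c$ and from each other. Once they are picked, everything is within $a$ of a center.
- *Rows 3 and 4.* The fixed center $y$ is at distance $a+1$ from $z,z'$, at $2a+1$ from $p_1,p_2$, at $4a+1$ from $p',y'$, at $4a+2$ from $x'$, and at $6a+1$ from $c'$. Once $c'$ is picked (if present), $p_1$ attains the largest distance, $2a+1$. Then $p_2$ attains the largest distance, $2a=a_{j+1}$.
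- *Row 5.* The vertex $p'$ is at distance $4a+1=a_{j+2}$ from $y$ and $y'$, and $5a\ge4a+1$ from $z'$.

By the choice of the $n_l$, the total surplus is zero in every round $i<m$. So the greedy strategy can interleave these sequences and make exactly the listed $K_i$ picks.

*The swaps.* In round $i<m$ there are three kinds of clusters:

1. those containing a vertex of rank $i$;
2. one for each anchor of rank above $i$;
3. clusters $\{p_1,p'\}$ of rank above $i$.

Some cluster of the third kind has rank exactly $i+1$. It lies in an ordinary copy of $Q_{i+1}$ if $i$ is odd, and in the special copy of $Q_i$ if $i$ is even. Hence there are fewer than $k_i$ clusters of the first kind.

Using single arcs out of $S_m$, swap the centers of the first kind as in the table. Move each center of the second kind to the group given by its anchor's rank. These swaps are legal, because $S_m$ stays above its quota and each target group is below its quota beforehand.

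Afterwards only $S_m$ is above quota and only $S_i$ is below. No cluster centered outside $S_i$ meets $S_i$, while the third kind provides arcs from $S_m$ to $S_{i+1},\dots,S_{m-1}$. So exactly $S_i$ retires, and the clusters of the second and third kinds stay active, as the table assumes.

The number of centers missing from $S_i$ equals the number of clusters of the third kind, which is at most $n_i$. Every copy of $Q_i$ has an unused point of $S_i$, so the padding can avoid $Q_m$.

In round $m$ the surplus is $+1$, so the last listed pick in $Q_m$ is not made. That point remains at distance $a_m$ from all centers. ∎
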